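# Random Noise Is a Universal Adversarial Perturbation with Dimension-free Probability: Sharp Transferability Bounds for Independent Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal adversarial perturbation (UAP) is computed from a few images and is expected to mislead a classifier on unseen ones. We ask how many images this takes when nothing is assumed about the classifier. Our images have $d$ independent pixels on a fixed grid of gray levels, and arbitrary labels from a fixed number of classes. A perturbation changes at most $2\sigma d$ pixels and is followed by clipping. For large $d$, we prove that one draw of impulse noise brings any given classifier within a fixed tolerance of chance accuracy with probability at least $\exp(-\exp(O(\sigma^{-1}\log\sigma^{-1})))$, which does not depend on $d$. No fixed noise distribution improves the order of the inner exponent. Consequently, an adversary who can evaluate the target needs a dimension-free number of images and queries. The worst-case number of pixels needed by a UAP is $\Theta(d\log\log d/\log d)$. For an adversary who sees only labeled images, we prove that $d^{\Theta(1/\sigma)}$ of them are necessary and sufficient when $\sigma$ is small and $d$ is large.

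## Introduction

Image classifiers can be misled by small changes to their inputs. In the most striking form of this weakness, one perturbation works for most inputs. Moosavi-Dezfooli et al. (2017) found that such UAPs can be computed from far fewer images than there are pixels, and that they often carry over to other models.

Existing theory falls into three groups.

The first derives UAPs from assumptions on the classifier or its decision regions, such as correlated boundary normals or shared directions of curvature (Moosavi-Dezfooli et al. 2018; Dohmatob, Guo, and Goibert 2022).

The second covers every classifier, through concentration of measure for Gaussian or product data (Fawzi, Fawzi, and Fawzi 2018; Mahloujifar, Diochnos, and Mahmoody 2019). Its perturbations depend on the input.

The third is the work of Jin et al. (2026), which is our starting point. They define white-box and black-box transferability gaps, draw attention to clipping, and bound the white-box gap of a noisy attack. Their bound needs a smooth Lipschitz loss and grows with the dimension. As they observe, a small gap is also of little use unless the attack is effective. **Further related work and the sources of our techniques are in Appendix B.**

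In this paper, we bound effectiveness and transferability together, for every classifier. In exchange, we assume independent quantized pixels and measure a perturbation by the number of pixels it changes. The number of gray levels, the number of classes and a small accuracy tolerance are held fixed. In this setting, our contributions are as follows.

- For large $d$, impulse noise of rate $\sigma$ is a UAP with probability at least $e^{-B}$, where $B=\exp(O(\sigma^{-1}\log\sigma^{-1}))$. A reweighting of this noise defeats all classifiers at once, in expectation (Main result 1, Theorem 1).
- A stochastic attack that evaluates the target on $n$ images reaches chance accuracy, up to the tolerance and twice a transferability gap of $O(\sqrt{B/n})$ (Main result 2, Theorem 2).
- The order of $\log B$ is optimal among all fixed noise distributions. The worst-case size of a UAP is $\Theta(d\log\log d/\log d)$ pixels (Main result 3, Theorem 3 and Corollary 1).
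- For small $\sigma$ and large $d$, the black-box sample complexity is $d^{\Theta(1/\sigma)}$ (Main result 4, Theorem 4).

## Transferability of Sparse UAPs

### Notation and terminology

Pixels take values in $\mathbb L=\{0,\frac1{q-1},\dots,1\}$, where $q\ge2$. A sample $(x,y)$ has law $p$ on $\mathbb L^d\times[K]$, where $K\ge2$. We write $x\oplus r$ for $x+r$ clipped to $[0,1]^d$. A classifier is any map $g:[0,1]^d\to[K]$. Put

$$\operatorname{acc}(g,r)=\mathbb P\big(g(x\oplus r)=y\big),\qquad p_*=\max_c\mathbb P(y=c).$$

We call $p_*$ chance accuracy, since a constant classifier attains it under every $r$. When $y=g(x)$, the quantity $1-\operatorname{acc}(g,r)$ is the usual fooling rate.

The constraint set $\mathcal R_\sigma$ consists of all $r\in\mathbb R^d$ with at most $2\sigma d$ nonzero entries. Let $\mathbb T=\mathbb L-\mathbb L$ be the set of $2q-1$ shifts. The law $\pi$ draws a uniform element of $\mathbb T$ with probability $\sigma$ and returns $0$ otherwise. *Impulse noise* is the product law $\pi^d$.

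**Assumption 1.** The pixels $x_1,\dots,x_d$ are independent. Their marginals, and the conditional law of $y$ given $x$, are arbitrary.

**Remark 1.** Jin et al. use the constraint $\|r\|_\infty\le\varepsilon$. For $\varepsilon<1/2$, rounding removes such a perturbation from any black-and-white image. A theorem about all classifiers therefore needs a different constraint.

### White-box and black-box attacks

The adversary holds a set $Z_A$ of $n$ independent samples. Let $\operatorname{acc}_n(g,r)$ be the accuracy on $Z_A$.

**Definition 1.** The *transferability gap* of $r$ is $|\operatorname{acc}_n(g,r)-\operatorname{acc}(g,r)|$. A *white-box attack* has access to $Z_A$ and $g$. A *black-box attack* is a randomized function of $Z_A$ alone.

This gap is a pathwise version of the white-box gap of Jin et al. for the 0–1 loss. Black-box attacks include every method that trains a substitute model on $Z_A$ and attacks the substitute.

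## Random Noise as a UAP

**Theorem 1** (Main result 1, proved in Appendix A.6). *Given $q$, $K$ and $\delta\in(0,1)$, there is a constant $C$ with the following property. Let $\sigma\in(0,\frac12]$,*

$$B=\exp\big(C\sigma^{-1}\log\sigma^{-1}\big),$$

*and $d\ge B$. Let $p$ satisfy Assumption 1.*

*(a) There is a law $\varphi$ on $\mathcal R_\sigma$ with $\mathrm{KL}(\varphi\|\pi^d)\le B$ such that $\mathbb E_{r\sim\varphi}\operatorname{acc}(g,r)\le p_*+\delta$ for every classifier $g$.*

*(b) For every classifier $g$,*

$$\pi^d\{r\in\mathcal R_\sigma:\operatorname{acc}(g,r)\le p_*+\delta\}\ge e^{-B}.$$

**Remark 2.** In (a), the classifier may be chosen with full knowledge of $p$ and $\varphi$. Adversarial training therefore does not help.

Ordinary noise destroys the part of the label that has degree above $k\approx1/\sigma$ in the pixels. The difficulty is to hide the low-degree part at an entropy cost independent of $d$. We do this in four steps:

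1. Use clipping to express the low-degree part as differential operators in the parameters of the noise.
2. Split their coefficient tensors into regular blocks.
3. Cancel each block by randomizing the parameters.
4. Combine the blocks and bound the cost.

### Steer the pixel distributions via clipping

For laws $\mu$ on $\mathbb L$ and $c$ on $\mathbb T$, let $\mu*c$ be the law of $x\oplus t$ for independent $x\sim\mu$ and $t\sim c$. Extend this bilinearly to signed measures.

**Lemma 1** (Proved in Appendix A.1). *For every law $\mu$ on $\mathbb L$, the map $c\mapsto\mu*c$ is onto $\mathbb R^{\mathbb L}$. It has a right inverse of $\ell_1\to\ell_1$ norm at most $C_q$, where $C_q$ depends only on $q$.*

**Remark 3.** Clipping is essential here. If uniform bits were flipped instead of clipped, the majority function would keep accuracy $1-O(\sqrt\sigma)$ under every fixed set of $2\sigma d$ flips.

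### Split a tensor into regular blocks

We call the index positions of a tensor its *slots*, and write $|X|$ for the Frobenius norm. For a set $P$ of slots, the *$P$-flattening* of $X$ is the matrix with rows indexed by $P$ and columns indexed by the other slots. Its operator norm is $\|X\|_P$. Thus $\|X\|_P=\|X\|_{P^c}$ and $\|X\|_\emptyset=|X|$.

A matrix $Y$ with rows indexed by $P$ is viewed as a tensor with slots $P$ and one extra slot. A matrix acting on some slots acts as the identity on the rest.

**Lemma 2** (Proved in Appendix A.2). *Let $T\in(\mathbb R^D)^{\otimes m}$ with $1\le m\le k$, and put $t_j=j^{80k}k^{80j}$. Then*

$$T=\sum_{\emptyset\ne S\subseteq[m]}A_S,\qquad \sum_S|A_S|^2\le2|T|^2,\qquad A_S=Y_SY_S^\top A_S.$$

*Here $Y_S$ has rows indexed by $S$, has orthonormal columns, and satisfies*

$$|Y_S|\le k^{160k},\qquad \|Y_S\|_Q\le t_{|Q|}/t_{|S|}\quad(\emptyset\neq Q\subseteq S).$$

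The last bound is strong enough for us when $|Q|\le|S|/2$. A second splitting handles the larger sets.

**Lemma 3** (Proved in Appendix A.3). *Let $a\ge2$, $\kappa>0$ and $\omega=(2a)^a$. Let $Y$ have rows indexed by $[a]$, with $\|Y\|_Q\le\kappa$ whenever $Q\subseteq[a]$ and $1\le|Q|\le a/2$. Then there are matrices $Z_P$, indexed by the sets $P\subseteq[a]$ with $|P|>a/2$, such that*

$$\sum_PZ_P=I,\qquad\|Z_P\|\le\omega,\qquad\|Z_PY\|_Q\le\omega^2\kappa$$

*for every nonempty $Q\subseteq[a]$ that does not contain $P$.*

### Cancel a regular block by integration by parts

Let $\xi_1,\dots,\xi_{a-1}\in\mathbb R^D$ have independent coordinates with density proportional to $(1-t^2)^5$ on $(-1,1)$. Apply its score function $\zeta(t)=10t/(1-t^2)$ coordinatewise to get $\zeta_j=\zeta(\xi_j)$. Let $\gamma$ be an independent standard Gaussian vector.

Fix $s\in(0,1]$ and $L>0$. Choose a smooth $\chi:\mathbb R\to[-2s,2s]$ that is the identity on $[-s,s]$ and has $0\le\chi'\le1$. For a matrix $Y$ with rows indexed by $[a]$, define

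$$w=L\,(Y\gamma)(\zeta_1,\dots,\zeta_{a-1},\cdot),\qquad \theta=s\sum_{j<a}\xi_j+\chi(w).\tag{1}$$

Inserting a vector in a slot means contracting that slot, and $\chi$ acts coordinatewise. Note that $\|\theta\|_\infty\le(a+1)s$.

**Lemma 4** (Proved in Appendix A.4). *Let $a\ge1$. Suppose that $\|Y\|_Q\le\kappa$ for all nonempty $Q\subseteq[a-1]$. Suppose also that each slice of $Y$ obtained by fixing the index in slot $a$ has Frobenius norm at most $\kappa$.*

*Let $H$ be a Euclidean space. Let $V$ be a smooth $H$-valued function with $|\nabla^jV|\le M$ on $\{\|\theta\|_\infty\le(a+1)s\}$ for $0\le j\le a$. Then every $A=YU\in(\mathbb R^D)^{\otimes a}\otimes H$ satisfies*

$$\big|\mathbb E\langle A,\nabla^aV(\theta)\rangle\big|\le(c_1/s)^aM\big(|U|/L+L\kappa|A|\big),$$

*where $c_1$ is an absolute constant.*

### Combine the blocks

**Proposition 1** (Proved in Appendix A.5). *There are absolute constants $k_0,C_0$ such that the following holds for $k\ge k_0$ and every $D$. Take at most $k^2$ tensors over $\mathbb R^D$, each of order between $1$ and $k$ and Frobenius norm at most $1$. Then there are a set $J\subseteq[D]$ and a random vector $\theta=\theta^0+\theta^1$ such that:*

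1. *$\theta^0$ has independent centered coordinates, and $\|\theta^0\|_\infty+\|\theta^1\|_\infty\le k^{-10}$.*
2. *$|J|$ and $\mathbb E|\theta^1|^2$ are at most $k^{C_0k}$.*
3. *Let $u$ be smooth on $[-k^{-10},k^{-10}]^D$ and independent of the coordinates in $J$. Each given tensor $T$, of order $m$, satisfies*

$$\big|\mathbb E\langle T,\nabla^mu(\theta)\rangle\big|\le4^{-k}\max_{0\le j\le m}\sup|\nabla^ju|.$$

## Bound the White-box Transferability Gap via Random Search

### A stochastic attack with a dimension-free gap

Fix $\alpha\in(0,1)$ and draw $N=\lceil e^B\log(2/\alpha)\rceil$ candidates from $\pi^d$. Among those in $\mathcal R_\sigma$, return a candidate $\hat r$ that minimizes $\operatorname{acc}_n(g,\cdot)$. Return $0$ if there is none. The attack uses at most $nN$ predicted labels of $g$ and no gradients.

**Theorem 2** (Main result 2, proved in Appendix A.7). *In the setting of Theorem 1, for every classifier $g$, with probability at least $1-\alpha$,*

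$$|\operatorname{acc}_n(g,\hat r)-\operatorname{acc}(g,\hat r)|\le\Delta\quad\text{and}\quad\operatorname{acc}(g,\hat r)\le p_*+\delta+2\Delta,$$

*where*

$$\Delta=\sqrt{\frac{\log(4N/\alpha)}{2n}}=O\left(\sqrt{\frac{B+\log(2/\alpha)}n}\right).$$

### Optimality of impulse noise

A *balanced instance* consists of $x$ uniform on $\{0,1\}^d$ and $y=f(x)$, where the classifier $f$ takes two values with equal probability. It satisfies Assumption 1 for every $q$ and has $p_*=1/2$.

**Theorem 3** (Main result 3, proved in Appendix A.8). *There are absolute constants $c,\sigma_0>0$ such that the following holds for $\sigma\le\sigma_0$ and $d\ge\sigma^{-4}$. Put $B'=\exp(c\sigma^{-1}\log\sigma^{-1})$.*

*(a) For every law of $r$ on $\mathcal R_\sigma$, some balanced instance has $\mathbb P_r(\operatorname{acc}(f,r)<0.9)\le e^{-B'}$.*

*(b) If also $2d\le B'$, some balanced instance has $\operatorname{acc}(f,r)\ge0.9$ for all $r\in\mathcal R_\sigma$.*

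Take $\sigma$ to be a large multiple of $\log\log d/\log d$ in Theorem 1, and a small multiple in Theorem 3(b). This gives the following.

**Corollary 1.** *Fix $q$, $K$ and $\delta\in(0,0.4)$. In the worst case over classifiers and over laws satisfying Assumption 1, the number of pixels that a UAP must change to reach accuracy at most $p_*+\delta$ is $\Theta(d\log\log d/\log d)$.*

## Sample Complexity of Black-box Transferability

Without access to the target, the dimension returns.

**Theorem 4** (Main result 4, proved in Appendix A.9). *The constants in Theorems 1 and 3 can be chosen so that the following holds.*

*(a) Let $\sigma\le\frac12$, $d\ge B$ and $n\ge d^{C/\sigma}$. There is a black-box attack with outputs in $\mathcal R_\sigma$ such that, for every $p$ satisfying Assumption 1, with probability at least $1-e^{-d}$ over $Z_A$,*

$$\sup_g\mathbb E[\operatorname{acc}(g,r)\mid Z_A]\le p_*+\delta.$$

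*(b) Let $\sigma\le\sigma_0$, $d\ge\sigma^{-4}$ and $n\le d^{c/\sigma}$. For every black-box attack with outputs in $\mathcal R_\sigma$, some balanced instance has $\mathbb E\operatorname{acc}(f,r)\ge0.9$.*

## Conclusions

For independent quantized pixels and sparse clipped perturbations, UAPs occupy a dimension-free fraction of ordinary noise, whatever the classifier. A dimension-free number of images therefore suffices in the white-box setting, while the black-box setting requires $d^{\Theta(1/\sigma)}$.

These results are asymptotic. The constants are far too large for practical image sizes, and we make no claim of practical efficiency. Natural images have correlated pixels, and we do not know which kinds of correlation preserve Theorem 1.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $a\le b$ be the smallest and largest points in the support of $\mu$. The clipped right shifts of $\mu$ have smallest support points running through every level from $a$ to $1$. By triangularity, they span all signed measures on $\mathbb L\cap[a,1]$. The left shifts likewise span those on $\mathbb L\cap[0,b]$. Hence the map is onto.

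Its $q$-th singular value is thus a positive continuous function of $\mu$ on a compact simplex, so it is bounded below. ∎

### A.2 Proof of Lemma 2

**Flattening inequalities.** We use two elementary facts.

- **(F1)** Applying a matrix $R$ to slots outside $Q$ multiplies $\|\cdot\|_Q$ by at most $\|R\|$.
- **(F2)** Let $Y$ have slot groups $\alpha,\beta,\lambda$ and let $Z$ have slot groups $\lambda,\alpha',\beta'$, any of which may be empty. Their contraction $X$ over $\lambda$ satisfies $\|X\|_{\beta\cup\alpha'}\le\|Y\|_\alpha\|Z\|_{\alpha'}$.

For (F2), read $Y$ as a map $\alpha\to(\beta,\lambda)$ and $Z$ as a map $(\lambda,\beta')\to\alpha'$. The flattening of $X$ is then $(I\otimes Z)(Y\otimes I)$.

A *$t$-basis of $X$ at $P$* is a matrix $Y$ whose columns are orthonormal left singular vectors of the $P$-flattening, for all singular values at least $t$. It is obtained from $X$ by applying a matrix of norm at most $1/t$ to the slots $P^c$. By (F1),

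$$\|Y\|_Q\le\|X\|_Q/t\qquad(Q\subseteq P).\tag{2}$$

Apply (F2) to $Y$ and $Y^\top X$, with $\alpha=P\setminus Q$ and $\alpha'=Q\setminus P$. For every $Q$, this gives

$$\|YY^\top X\|_Q\le\|X\|_{P\setminus Q}\|X\|_{Q\setminus P}/t.\tag{3}$$

Now let $Y'$ be a $t'$-basis at $Q$. The operator $Y^\top Y'$ is the contraction of $Y$ and $Y'$ over $P\cap Q$. It maps $P\setminus Q$ and the extra slot of $Y'$ to $Q\setminus P$ and the extra slot of $Y$. So (F2) and (2) give

$$\|YY^\top Y'Y'^\top\|\le\|X\|_{P\setminus Q}\|X\|_{Q\setminus P}/(tt').\tag{4}$$

**The decomposition.** Let $X$ maximize $\langle T,X\rangle$ subject to $\|X\|_S\le t_{|S|}$ for all nonempty $S\subseteq[m]$. The feasible set is compact and convex, and $0$ is strictly feasible. The Karush–Kuhn–Tucker conditions give $T=\sum_SA_S$. Each $A_S$ is a nonnegative multiple of a subgradient of $\|\cdot\|_S$ at $X$, and vanishes if its constraint is slack.

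At a nonzero matrix, the subgradients of the operator norm are the convex combinations of $uv^\top$ over top singular pairs $(u,v)$ (Watson 1992). Let $Y_S$ and $\tilde Y_S$ be $t_{|S|}$-bases of $X$ at $S$ and $S^c$. It follows that

$$A_S=Y_SY_S^\top A_S=\tilde Y_S\tilde Y_S^\top A_S,\qquad A_S=\Gamma_SX=\tilde\Gamma_SX,$$

where $\Gamma_S$ and $\tilde\Gamma_S$ are positive semidefinite and act on $S$ and $S^c$ respectively. The bounds on $Y_S$ follow from (2) and $|X|\le t_m\le k^{160k}$.

**The pieces do not cancel.** Let $P\ne S$. Positive semidefinite operators on disjoint slots have a positive semidefinite product. If $P\cap S=\emptyset$, applying this to $\Gamma_P,\Gamma_S$ gives $\langle A_P,A_S\rangle\ge0$. If $P\subset S$, use $\Gamma_P,\tilde\Gamma_S$ instead, and argue symmetrically if $S\subset P$.

In the remaining case, $a=|P\setminus S|$, $b=|P\cap S|$ and $c=|S\setminus P|$ are all positive. Apply (4) to the pairs $(Y_P,Y_S)$ and $(Y_P,\tilde Y_S)$:

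$$|\langle A_P,A_S\rangle|\le\frac{\min\{t_at_c,\ t_bt_{a+b+c}\}}{t_{a+b}t_{b+c}}|A_P||A_S|\le\left(\frac{\min\{ac,\ b(a+b+c)\}}{(a+b)(b+c)}\right)^{80k}|A_P||A_S|.$$

Since $ac+b(a+b+c)=(a+b)(b+c)$, the fraction in parentheses is at most $1/2$. Therefore

$$|T|^2\ge(1-2^k2^{-80k})\sum_S|A_S|^2.\qquad∎$$

### A.3 Proof of Lemma 3

Call $P\subseteq[a]$ *large* if $|P|>a/2$. Put $t=\omega\kappa$ and $\omega_j=(2a)^j$. For $j\le a$,

$$\sum_{i=0}^{j-1}\binom ji\omega_i=(2a+1)^j-(2a)^j\le\omega_j.\tag{5}$$

For large $P$, in order of increasing size, define

$$R_P=I-\sum_{P'\subsetneq P,\ P'\text{ large}}Z_{P'},\qquad X_P=R_PY,\qquad Z_P=E_PR_P.$$

Here $E_{[a]}=I$. For other $P$, the matrix $E_P$ projects onto the span of a $t$-basis of $X_P$ at $P$.

By construction, $\sum_PZ_P=I$. By induction and (5), both $R_P$ and $Z_P$ act only on $P$ and have norm at most $\omega_{|P|}$.

We prove two statements together by induction on $|P|$. For nonempty $Q\subseteq[a]$:

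- **(i)** $\|X_P\|_Q\le\omega_{|P|}t$ if $Q\subsetneq P$.
- **(ii)** $\|Z_PY\|_Q\le\omega_{|P|}t$ if $Q\not\supseteq P$.

For (i), write the following, with both sums over large sets:

$$X_P=\Big(Y-\sum_{P'\subseteq Q}Z_{P'}Y\Big)-\sum_{P'\subsetneq P,\ P'\not\subseteq Q}Z_{P'}Y.$$

The bracket equals $(I-E_Q)X_Q$ if $Q$ is large, and $Y$ otherwise. In both cases its $Q$-norm is at most $t$. The other terms are bounded by (ii) for $P'$. Summing and using (5) proves (i).

For (ii), first let $Q\subsetneq P$. The tensor $Z_PY=E_PX_P$ is also obtained by projecting $X_P$ onto the corresponding right singular vectors. That projection acts outside $P$, so (F1) and (i) apply.

Now let $Q\not\subseteq P$. Then $Q\setminus P$ is nonempty and not large, so $\|X_P\|_{Q\setminus P}\le\omega\kappa=t$ by (F1). If $Q\cap P=\emptyset$, one more use of (F1) proves (ii). Otherwise $P\setminus Q$ is a nonempty proper subset of $P$. Then (3) and (i) give $\|E_PX_P\|_Q\le\omega_{|P|}t$. ∎

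### A.4 Proof of Lemma 4

For a single coordinate $\xi$, we have $\mathbb E\zeta(\xi)=0$, and both $\mathbb E\zeta(\xi)^4$ and $\mathbb E\zeta'(\xi)^2$ are finite. Also $\mathbb E[\zeta(\xi)F(\xi)]=\mathbb EF'(\xi)$ for bounded $C^1$ functions $F$ with $\mathbb E|F'(\xi)|<\infty$.

Let $z_i$ be independent copies of $\zeta(\xi)$. For coefficients in a Euclidean space, expansion into orthogonal terms gives an absolute constant $c_2\ge1$ with

$$\mathbb E\Big|\sum_ib_iz_i\Big|^2\le c_2\sum_i|b_i|^2,\qquad \mathbb E\Big|\sum_{i,l}b_{il}z_iz_l\Big|^2\le c_2\Big(\Big|\sum_ib_{ii}\Big|^2+\sum_{i,l}|b_{il}|^2\Big).\tag{6}$$

For $0\le j\le a-1$, set

$$I_j=\mathbb E\langle A(\zeta_1,\dots,\zeta_j,\cdot),\nabla^{a-j}V(\theta)\rangle.$$

We must bound $I_0$.

**Integration by parts in $\xi_j$.** Fix $1\le j\le a-1$, and put

$$A_i=A(\zeta_1,\dots,\zeta_{j-1},e_i,\cdot),\qquad W_i=(Y\gamma)(\zeta_1,\dots,\zeta_{j-1},e_i,\zeta_{j+1},\dots,\zeta_{a-1},\cdot).$$

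Neither depends on $\xi_j$. By (1),

$$\partial\theta/\partial\xi_{j,i}=se_i+L\zeta'(\xi_{j,i})\operatorname{diag}(\chi'(w))W_i.$$

Integrate by parts in each $\xi_{j,i}$. The term $se_i$ produces $sI_{j-1}$. The diagonal matrix is a contraction that does not depend on $i$. Hence

$$|I_j-sI_{j-1}|\le LM\,\mathbb E\Big|\sum_i\zeta'(\xi_{j,i})\,W_i\otimes A_i\Big|.$$

Condition on $\xi_j$, and let $A'$ be $A$ with slot $j$ multiplied by $\operatorname{diag}(\zeta'(\xi_j))$. The sum is linear in $\gamma$, linear in $\zeta_h$ for $h>j$, and quadratic in $\zeta_h$ for $h<j$. Average over these vectors one at a time, using (6). Each slot $h<j$ is then either contracted or left open.

The second moment of the sum is therefore at most $c_2^a$ times the sum, over $Q$ with $j\in Q\subseteq[j]$, of the squared Frobenius norm of the contraction of $Y$ and $A'$ over $Q$. Each such contraction has norm at most $\|Y\|_Q|A'|\le\kappa|A'|$. Averaging over $\xi_j$ gives an absolute $c_3$ with

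$$|I_j-sI_{j-1}|\le c_3^aLM\kappa|A|.\tag{7}$$

**Integration by parts in $\gamma$.** Since $A=YU$,

$$\mathbb E\langle U^\top\gamma,V(\theta)\rangle=L\,\mathbb E\big\langle\operatorname{diag}(\chi'(w))A(\zeta_1,\dots,\zeta_{a-1},\cdot),\nabla V(\theta)\big\rangle.$$

The left side has absolute value at most $M|U|$. Moreover $0\le1-\chi'(w_i)\le|w_i|/s$. Thus

$$|I_{a-1}|\le\frac{M|U|}L+\frac Ms\Big(\sum_i\mathbb E\,w_i^2\,|A(\zeta_1,\dots,\zeta_{a-1},e_i)|^2\Big)^{1/2}.$$

Let $Y^{(i)}$ and $A^{(i)}$ be the slices with index $i$ in slot $a$. By (6), the $i$-th summand is at most $L^2(2c_2)^a|Y^{(i)}|^2|A^{(i)}|^2$. Since $|Y^{(i)}|\le\kappa$, the sum is at most $L^2(2c_2)^a\kappa^2|A|^2$.

The lemma follows by inserting this bound and (7) into

$$I_0=s^{-(a-1)}I_{a-1}-\sum_{j=1}^{a-1}s^{-j}(I_j-sI_{j-1}).\qquad∎$$

### A.5 Proof of Proposition 1

Take $k\ge\max\{4,c_1\}$. Put $s=k^{-12}$ and $\rho_a=2^kk^{a/2}$.

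**Forming blocks.** Apply Lemma 2 to every tensor. If $|S|=a$ and $Q\subseteq S$ has $1\le|Q|\le a/2$, then $\|Y_S\|_Q\le\rho_a^{-80}$.

For $a\ge2$, Lemma 3 splits $A_S$ into blocks $A=(Z_PY_S)U$, where $U=Y_S^\top A_S$. For $a=1$, keep $A_S=Y_SU$ as one block. We call $a$ the degree of the block.

There are at most $k^24^k\le8^k$ blocks in total. Since $(2a)^a\le\rho_a^2$, each has $|U|\le\rho_a$ and $|A|\le\rho_a^3$.

The tensor $\nabla^mu$ is symmetric, so we may reorder the slots of each block. Move $S$ to $[a]$, with an element of $P$ in position $a$ when $a\ge2$. In that case $|P|\ge2$, so neither $\{a\}$ nor any subset of $[a-1]$ contains $P$. The corresponding flattenings of $Z_PY_S$ have norm at most $\rho_a^{-76}$.

**Merging blocks of equal degree.** Let $Y^a$ be the matrix formed by placing the left factors of all degree-$a$ blocks side by side. Each block is then $Y^aU$, with $U$ padded by zeros.

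Squared flattening norms are subadditive under this concatenation. Hence, for $a\ge2$, the matrix $Y^a$ meets the hypotheses of Lemma 4 with $\kappa=\rho_a^{-74}$. The slice condition follows from the bound on $\|Y^a\|_{\{a\}}$. For every $a$, we also have $|Y^a|\le k^{O(k)}$.

For $a=1$, let $J$ index the rows of $Y^1$ with norm above $\rho_1^{-74}$. Then $|J|\le k^{O(k)}$. Set these rows to zero. This changes no pairing with $\nabla^mu$, because $u$ does not depend on these coordinates. Now Lemma 4 applies to $Y^1$ too.

**The random vector.** For each $a\le k$, independently draw the vector (1) with $Y=Y^a$ and $L=\rho_a^{33}$. Let $\theta$ be their sum. Collect the terms $s\xi_j$ in $\theta^0$ and the terms $\chi(w)$ in $\theta^1$.

Property 1 holds because $\sum_{a\le k}(a+1)s\le k^{-10}$. Property 2 holds because $|\chi(w)|\le|w|$ and $\mathbb E|w|^2\le L^2c_2^a|Y^a|^2\le k^{O(k)}$.

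For property 3, let $M=\max_{j\le m}\sup|\nabla^ju|$. Take a degree-$a$ block of $T$, and condition on the sum $\theta'$ of the vectors of the other degrees. Apply Lemma 4 to $V=\nabla^{m-a}u(\theta'+\cdot)$. Since $(c_1/s)^a\le\rho_a^{26}$, the block contributes at most

$$\rho_a^{26}\big(\rho_a^{1-33}+\rho_a^{33-74+3}\big)M\le2\cdot2^{-6k}M.$$

Summing over at most $8^k$ blocks gives at most $4^{-k}M$. ∎

### A.6 Proof of Theorem 1

Put $b=\sigma/(4q-2)$, so that $\pi(t)\ge2b$ for every $t\in\mathbb T$. Let $k=\lceil C_1/\sigma\rceil$. Choose $C_1=C_1(q,K,\delta)$ so large that $k\ge\max\{k_0,K,1/b,qC_q\}$ and

$$K\big(\sqrt2\,k4^{-k}+3k^{-7}+(1-b)^{k/2}\big)\le\delta/4.\tag{8}$$

**A family of noise laws.** Let $\mu_i$ be the law of $x_i$, let $\mu=\bigotimes_i\mu_i$, and put $\nu_i=\mu_i*\pi$. By Lemma 1, $\nu_i$ has full support. Choose an orthonormal basis $1,e_{i,1},\dots,e_{i,q-1}$ of $L^2(\nu_i)$.

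Lemma 1 gives signed measures $c_{i,h}$ with $\mu_i*c_{i,h}=e_{i,h}\nu_i$ and $\|c_{i,h}\|_1\le C_q$. They have total mass zero, since $*$ preserves mass. For $\theta\in\mathbb R^{d(q-1)}$ with $\|\theta\|_\infty\le k^{-10}$, put

$$\pi_{i,\theta}=\pi+\sum_h\theta_{i,h}c_{i,h}.$$

Then $|\pi_{i,\theta}/\pi-1|\le k^{-8}$. So $\pi_{i,\theta}$ is a probability law that gives mass at least $b$ to each shift. Given $\theta$, draw $r_i\sim\pi_{i,\theta}$ independently.

The perturbed pixel has density $1+\theta_i\cdot e_i\in[1-k^{-8},1+k^{-8}]$ with respect to $\nu_i$. More generally, for a function $h$ on $\mathbb L$, the density of $(h\mu_i)*\pi_{i,\theta}$ is

$$\mathsf P_{i,\theta}h=\mathbb E\Big[h(x_i)\frac{\pi_{i,\theta}(t)}{\pi(t)}\,\Big|\,x_i\oplus t\Big],\qquad t\sim\pi.$$

As maps from $L^2(\mu_i)$ to $L^2(\nu_i)$, these operators preserve means and satisfy

$$\|\mathsf P_{i,0}\|\le1,\qquad\|\mathsf P_{i,\theta}-\mathsf P_{i,0}\|\le k^{-8}.\tag{9}$$

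Write $h=\sum_{I\subseteq[d]}h_I$ for the orthogonal decomposition in $L^2(\mu)$ (O'Donnell 2014, Chapter 8). The component $h_I$ depends only on $x_I$ and is centered in each of those variables.

Let $\eta_c(x)=\mathbb P(y=c\mid x)$ and $g_c=\mathbf 1\{g=c\}$. The expected accuracy is

$$\sum_c\sum_I\mathbb E[\eta_{c,I}(x)\,g_c(x\oplus r)].$$

The terms with $I=\emptyset$ sum to at most $p_*$.

**High degrees.** Given $\theta$, we can generate $r$ by first placing each pixel in a set $E$ independently with probability $b$, and setting $r_i=-1$ on $E$. Then $x\oplus r$ does not depend on $x_E$. So, for every $h\in L^2(\mu)$,

$$|\mathbb E[h(x)g_c(x\oplus r)]|\le\mathbb E\big|\mathbb E[h\mid E,x_{E^c}]\big|\le\Big(\sum_I(1-b)^{|I|}\|h_I\|_2^2\Big)^{1/2}.\tag{10}$$

The terms with $|I|>k$ thus contribute at most $(1-b)^{k/2}$ per class.

**Low degrees.** Fix $c$, and put

$$u(\theta)=\mathbb E[g_c(x\oplus r)\mid\theta]=\int g_c\prod_i(1+\theta_i\cdot e_i)\,\prod_i\mathrm d\nu_i.$$

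This polynomial is affine in each block $\theta_i$. Let $\partial_Iu$ be the tensor obtained by differentiating once in each block $i\in I$. It equals the expectation, under the perturbed law, of

$$g_c\bigotimes_{i\in I}\frac{e_i}{1+\theta_i\cdot e_i}.$$

Under that law, the vectors $e_i/(1+\theta_i\cdot e_i)$ are independent and centered, with covariance at most $(1-k^{-8})^{-1}$ times the identity. Bessel's inequality gives

$$\sum_{|I|\le k}|\partial_Iu|^2\le2,\qquad|\nabla^ju|\le\sqrt{2\,j!}\quad(j\le k).\tag{11}$$

Let $\tau_I(\theta)$ be the coefficient tensor of $(\bigotimes_{i\in I}\mathsf P_{i,\theta})\eta_{c,I}$ in the basis $\bigotimes_{i\in I}e_i$. Then

$$\mathbb E[\eta_{c,I}(x)g_c(x\oplus r)\mid\theta]=\langle\tau_I(\theta),\partial_Iu(\theta)\rangle.$$

For $|I|\le k$, (9) gives

$$|\tau_I(0)|\le\|\eta_{c,I}\|_2,\qquad|\tau_I(\theta)-\tau_I(0)|\le2k^{-7}\|\eta_{c,I}\|_2.$$

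By (11) and Cauchy–Schwarz, replacing every $\tau_I(\theta)$ by $\tau_I(0)$ costs at most $3k^{-7}$ per class.

For $1\le m\le k$, let $T_{c,m}$ be the symmetric tensor that has entries $\tau_I(0)/\sqrt{m!}$ on each ordering of each $m$-set $I$, and is zero elsewhere. It does not depend on $g$, and

$$|T_{c,m}|\le1,\qquad\sum_{|I|=m}\langle\tau_I(0),\partial_Iu\rangle=\frac{\langle T_{c,m},\nabla^mu\rangle}{\sqrt{m!}}.\tag{12}$$

Apply Proposition 1 to these $Kk$ tensors. Let $J'$ be the set of pixels that own a coordinate in $J$. Define a law $\varphi_0$ as follows: draw $\theta$, draw $r$ given $\theta$, and reset $r_i=-1$ for $i\in J'$.

The reset has the same effect as replacing $g$ by a classifier that first sets the pixels in $J'$ to zero. For that classifier, $u$ does not depend on the coordinates in $J$. By Proposition 1 and (11), the expectation of the sum in (12) is at most $\sqrt2\,4^{-k}$ in absolute value. Now (8) yields

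$$\mathbb E_{\varphi_0}\operatorname{acc}(g,r)\le p_*+\delta/4\quad\text{for every }g.\tag{13}$$

**The entropy cost.** The coordinates of $\theta^0$ are independent and centered, so $\mathbb E\bigotimes_i\pi_{i,\theta^0}=\pi^d$. Use joint convexity of KL divergence, and then bound it by the chi-squared divergence:

$$\begin{aligned}\mathrm{KL}(\varphi_0\|\pi^d)&\le|J'|\log\frac1b+\mathbb E\sum_{i,t}\frac{(\pi_{i,\theta}(t)-\pi_{i,\theta^0}(t))^2}{\pi_{i,\theta^0}(t)}\\&\le|J|\log k+kqC_q^2\,\mathbb E|\theta^1|^2\le B_0,\end{aligned}$$

where $B_0=k^{O(k)}$. Choose $C$ so that $B\ge24(B_0+1)/(\sigma\delta)$.

For any law $\varphi$ and event $\mathcal E$, data processing gives

$$\varphi(\mathcal E)\log\frac1{\pi^d(\mathcal E)}\le\mathrm{KL}(\varphi\|\pi^d)+1.\tag{14}$$

Chernoff's bound gives $\pi^d(\mathcal R_\sigma^c)\le e^{-\sigma d/3}$. Since $d\ge B$, it follows that $\varphi_0(\mathcal R_\sigma^c)\le\delta/8$.

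Let $\varphi$ be $\varphi_0$ conditioned on $\mathcal R_\sigma$. Its expected accuracy is at most $p_*+\delta/2$. Using $t\log t\ge-1$,

$$\mathrm{KL}(\varphi\|\pi^d)\le\tfrac87(B_0+1)+\log\tfrac87\le2B_0+2\le B.$$

This proves (a).

By Markov's inequality, the event in (b) has $\varphi$-probability at least $\delta/4$. By (14), its $\pi^d$-probability is at least $\exp(-4(2B_0+3)/\delta)\ge e^{-B}$. ∎

### A.7 Proof of Theorem 2

By Theorem 1(b), some candidate lies in $\mathcal R_\sigma$ and has accuracy at most $p_*+\delta$, except with probability $\exp(-Ne^{-B})\le\alpha/2$.

The candidates are independent of $Z_A$. By Hoeffding's inequality, all of their gaps are at most $\Delta$, except with probability $2Ne^{-2n\Delta^2}=\alpha/2$. On both events, comparing $\hat r$ with the good candidate proves the claim. ∎

### A.8 Proof of Theorem 3

Round each pixel to $v_i=1$ if it is at least $1/2$, and to $v_i=-1$ otherwise. Shifting, clipping and rounding are all monotone. So any $r\in\mathcal R_\sigma$ acts by fixing the values of $v$ on a set $O$ with $|O|\le2\sigma d$. Call the result $\tilde v$. There are at most $3^d$ such actions.

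Let $k$ be the largest odd integer not exceeding $10^{-6}/\sigma$. For a tensor $G$ with independent standard Gaussian entries, put

$$\Phi(v)=(v/\sqrt d)^{\otimes k},\qquad F(v)=\langle G,\Phi(v)\rangle,\qquad f=\operatorname{sign}F.$$

Since $F$ is odd and almost surely has no zero on the cube, $f$ is almost surely balanced.

For fixed $v$ and $r$, the variable $F(v)$ is standard normal. The variance of $F(v)-F(\tilde v)$ is at most $2-2(1-4\sigma)^k\le8\cdot10^{-6}$. Therefore

$$\mathbb P_G\big(|F(v)|<|F(v)-F(\tilde v)|+0.01\big)\le\mathbb P(|F(v)|<0.03)+\frac{8\cdot10^{-6}}{0.02^2}\le0.05.\tag{15}$$

Define

$$\psi(a,b)=\min\{1,(1-100(|a|-|b|))_+\},\qquad\Psi(G)=\mathbb E_v\,\psi\big(F(v),F(v)-F(\tilde v)\big).$$

Then $1-\operatorname{acc}(f,r)\le\Psi(G)$, and $\mathbb E\Psi\le0.05$ by (15).

The function $\Psi$ is $300\sqrt\lambda$-Lipschitz, where $\lambda$ is the larger operator norm of $\mathbb E\Phi(v)\Phi(v)^\top$ and $\mathbb E\Phi(\tilde v)\Phi(\tilde v)^\top$. Let $\tilde v'$ be an independent copy of $\tilde v$. By Hoeffding's inequality, the squared Frobenius norm of the second matrix is

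$$\mathbb E(\tilde v\cdot\tilde v'/d)^{2k}\le(3\sigma)^{2k}+2e^{-\sigma^2d/2}.$$

The first matrix is the case $O=\emptyset$. Since $d\ge\sigma^{-4}$, we get $\lambda\le2(3\sigma)^k$ for small $\sigma$.

For suitable $c$ and $\sigma_0$, Gaussian concentration now gives, for every fixed $r\in\mathcal R_\sigma$,

$$\mathbb P_G(\operatorname{acc}(f,r)<0.9)\le\exp\Big(-\frac{0.05^2}{2\cdot300^2\lambda}\Big)\le e^{-B'}.$$

Averaging over $r$ proves (a). A union bound over the $3^d$ actions proves (b). ∎

### A.9 Proof of Theorem 4

**Part (a).** Take $k$ and $b$ from Appendix A.6, and put $\epsilon=d^{-10k}$. After enlarging $C$, we may assume that $d$ is large in terms of $q,K,\delta$ and that $n\ge d^{22k}$.

There are at most $d^{3k}$ events of the form $\{x_I=a,\ y=c\}$ with $|I|\le k$. By Hoeffding's inequality, all of their empirical frequencies are within $\epsilon/2$ of the truth, with probability at least $1-e^{-d}$. Assume that this happens.

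The attack chooses any law $p'$ that satisfies Assumption 1 and matches these frequencies within $\epsilon/2$. Such a law exists, since $p$ is one. It draws $r$ from the law $\varphi_0$ built for $p'$. It outputs $0$ if $r\notin\mathcal R_\sigma$, which changes the expected accuracy by at most $\delta/8$.

Let $\mu'$ and $\eta'$ be the image law and label probabilities of $p'$. Summing over pixels shows that $\mu$ and $\mu'$ are within $d^3\epsilon$ in total variation. Let $p''$ combine $\mu'$ with the true label probabilities $\eta$, extended arbitrarily off the support of $\mu$. Then $p''$ is within $d^3\epsilon$ of $p$. It also agrees with $p'$ within $2d^3\epsilon$ on each event above.

Put $h=\eta_c-\eta_c'$ and work in $L^2(\mu')$. Since $|h|\le1$,

$$\sum_{|I|\le k}\|h_I\|_2^2\le\sum_{|I|\le k}\mathbb E\big|\mathbb E[h\mid x_I]\big|\le2d^{3k+3}\epsilon.$$

By (10), for every $g$, the expected accuracies under $p'$ and $p''$ differ by at most

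$$K(2d^{3k+3}\epsilon)^{1/2}+K(1-b)^{k/2}.$$

The second term is at most $\delta/4$ by (8). Also $p'_*\le p_*+\epsilon$. Apply (13) to $p'$. The errors involving $\epsilon$ total at most $\delta/4$, so the expected accuracy under $p$ is at most $p_*+\delta$.

**Part (b).** Use $k$ and $F$ from Appendix A.8. After decreasing $c$, we have $n\le d^{k/10}$. Below, $o(1)$ refers to $\sigma\to0$, uniformly over $d\ge\sigma^{-4}$ and over attacks. Note that $\log n=o(d^{1/3})$.

With probability $1-o(1)$, the sampled images satisfy $|v_i\cdot v_j|\le d^{2/3}$ for all $i\ne j$. Fix such images. The Gaussian vector $Z=(F(v_j))_j$ has covariance $\Sigma$ with unit diagonal and other entries of size at most $d^{-k/3}$. Hence $\|\Sigma^{-1}\|_{1\to1}\le2$ and $|\Sigma-I|=o(1)$. By the Gaussian KL formula and Pinsker's inequality, $Z$ is within $o(1)$ of $N(0,I_n)$ in total variation.

The attack depends on $Z$ only through its signs. Draw a fresh image $v$, and let $\tilde v$ be its perturbed version. For $v^\circ\in\{v,\tilde v\}$, put $t_j=v^\circ\cdot v_j/d$. By Hoeffding's inequality, $\max_j|t_j|\le3\sigma$ with probability $1-o(1)$.

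Let $m=\lfloor d^{1/3}\rfloor$. Any set of at most $m$ of the vectors $v_j/\sqrt d$ has a Gram matrix of norm at most $2$. So the $m$ largest values of $t_j^2$ sum to at most $2$, and all others are at most $2/m$. With probability $1-o(1)$, therefore,

$$\sum_j|t_j|^k\le2(3\sigma)^{k-2}+n(2/m)^{k/2}=o(1).$$

On this event, $\beta=\Sigma^{-1}(t_j^k)_j$ has $\|\beta\|_1=o(1)$.

By Gaussian conditioning, we can realize the field as

$$F(v^\circ)=F'(v^\circ)+\beta^\top(Z-Z').$$

Here $F'$ is a copy of $F$ that is independent of $Z$, $v$ and the randomness of the attack, and $Z'=(F'(v_j))_j$.

The term $\beta^\top Z'$ tends to zero in probability, because $Z'$ is independent of $\beta$. For $\beta^\top Z$, replace $Z$ by a standard Gaussian vector at a cost of $o(1)$ in probability. Its magnitudes are then independent of its signs, and hence of $\beta$. This gives $\mathbb E[|\beta^\top Z|\mid\beta]\le\|\beta\|_1$.

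Thus $F-F'$ tends to zero in probability at both $v$ and $\tilde v$. Since $F'$ is independent of $(v,\tilde v)$, inequality (15) applies to $F'$. It follows that $f(v)=f(\tilde v)$ with probability at least $0.95-o(1)\ge0.9$. Some fixed realization of $f$ attains at least this average. ∎

## Appendix B. Related Work

**Universal perturbations.** Moosavi-Dezfooli et al. (2018) show that random vectors in a suitable classifier-dependent subspace are universal, under geometric assumptions on the decision boundary. Our noise law $\pi^d$ depends on neither the classifier nor the data. Dohmatob (2020) obtains classifier-independent bounds by translating class-conditional laws, and discusses perturbations that are universal across both inputs and models.

**Boolean functions.** The theorem of Kahn, Kalai, and Linial (1988) implies that $O(d/\log d)$ coordinates can control a balanced Boolean function with high probability. For a general function, their values are chosen after the other coordinates are seen. Corollary 1 treats values fixed in advance, with the goal of changing the output on nearly half of all inputs.

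**Techniques.** Several ingredients have established sources.

- Decomposing polynomials by the singular values of tensor flattenings is the method of De and Servedio (2014); see also Jones (2026).
- Controlling integration-by-parts errors through tensor contractions is standard in the Malliavin–Stein method (Nourdin and Peccati 2012).
- Inequality (4) is a form of weak monotonicity from quantum information. Its proof by composing two maps follows the idea of Lin, Kim, and Hsieh (2023).
- The difficulty of controlling overlapping flattenings together appears in simultaneous smoothing (Drescher and Fawzi 2013).
- Inequality (10) is the usual noise-sensitivity estimate (O'Donnell 2014).
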